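# Active Learning at Constant Confidence: Tight Competitive Ratios in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Price and Zhou (2023) gave a polynomial-time agnostic active learner that uses $O(\log n)$ times the optimal number of labels on every class of $n$ hypotheses, and showed that improving this order is NP-hard. Their algorithm, however, may fail with constant probability, while their hardness result needs failure probability $O(1/n)$. In this work, we determine the best polynomial-time ratio at constant failure probability. It is $\Theta(\log n/\log\log\log n)$ in their model, and $\Theta(\log n/\log\log n)$ for exact identification. The upper bounds are unconditional. The lower bounds assume a randomized form of $\mathrm{W[1]}\neq\mathrm{FPT}$, which follows from the randomized Exponential Time Hypothesis. Under the same assumption, we settle the approximability of Uniform Decision Tree: the $O(\log n/\log\log n)$ ratio of the greedy algorithm is optimal up to a constant factor.

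## 1 Introduction

The number of labels that an active learner needs depends on the hypothesis class and on the unlabeled data. Competitive analysis asks for one efficient algorithm that is close to the best query strategy on every such instance. For $n$ hypotheses and noiseless labels, greedy splitting is within a factor $O(\log n)$ of optimal (Kosaraju et al., 1999; Dasgupta, 2004). Price and Zhou (2023) obtained the same factor under agnostic noise, when the target accuracy is at least a constant multiple of the noise level.

Reductions from Set Cover give matching logarithmic lower bounds for worst-case depth (Laber and Nogueira, 2004), for nonuniform priors (Chakaravarthy et al., 2011), and for active learning with failure probability $O(1/n)$ (Price and Zhou, 2023). These reductions force the learner to exclude essentially every alternative to one special hypothesis. A learner that may fail with constant probability can instead sample from a fractional cover, which is easy to compute. The best ratio at constant confidence has therefore remained open.

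A closely related gap concerns Bayesian active learning with a uniform prior, known as Uniform Decision Tree. Li et al. (2020) proved that greedy has ratio $O(\log n/\log\log n)$, while the known hardness factors are constants below $4$ (Chakaravarthy et al., 2011). Li et al. also gave constant-factor approximations in subexponential time. Under the Exponential Time Hypothesis (ETH), a superconstant factor therefore cannot be NP-hard. They left open whether a constant factor is possible in polynomial time.

In this paper, we close both gaps. We reduce from parameterized Clique to classes in which every query strategy gains information slowly, unless a given graph has a clique. A clique leads to a short secret that solves the instance. We also give an algorithm that gains $\Omega(\log m)$ bits for every $O(m)$ labels on the critical instances, where $m$ is the optimal label count. The results are as follows.

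1. **Uniform Decision Tree and exact identification.** Under Assumption 2, no polynomial-time algorithm has ratio $o(\log n/\log\log n)$ for either problem. Under randomized ETH, a constant-factor approximation for Uniform Decision Tree cannot run in time $n^{o(\sqrt{\log n/\log\log n})}$. See Section 4.

2. **A larger lower bound for approximate learning.** When the goal is error $\varepsilon$, the same assumption excludes ratio $o(\log n/\log\log\log n)$. This holds without noise and with any constant slack in accuracy. See Section 5.

3. **A matching algorithm.** In the agnostic model of Price and Zhou, we improve the ratio from $O(\log n)$ to $O(\log n/\log\log\log n)$. For exact identification, the same algorithm has ratio $O(\log n/\log\log n)$. See Section 6.

**Related work on query strategies.** Hyafil and Rivest (1976) proved that finding an optimal decision tree is NP-hard. Kosaraju et al. (1999) and Dasgupta (2004) gave $\Omega(\log n/\log\log n)$ lower bounds for the greedy rule itself. For noiseless exact learning, Hegedüs (1995) bounded the query complexity by $O(t\log n/\log t)$, where $t\geq2$ is the extended teaching dimension. Our algorithm obtains a saving of this kind efficiently and under noise. Golovin et al. (2010) and Naghshvar et al. (2013) study Bayesian active learning with a known noise model.

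**Related techniques.** Our reduction hashes vertices to a few colors, as in color coding (Alon et al., 1995). Marx (2013) used such hashing to create parameterized approximation gaps for monotone circuits. Hiding useful data at an address that is hard to find is also the idea of cheat sheets in query complexity (Aaronson et al., 2016). Related hardness results concern learning decision trees (Koch et al., 2023) and approximating the VC and Littlestone dimensions (Manurangsi, 2023).

## 2 Preliminaries

We write $\log$ for the base-two logarithm and $\langle x\rangle$ for the least power of two that is at least $x$.

An instance consists of a finite domain $X$, a distribution $D$ with full support on $X$, a class $H$ of $n$ distinct functions $X\to\{0,1\}$ given as a table, and parameters $\eta,\varepsilon\geq0$. Throughout, $L=\log n$. Labels follow an unknown function $\mu:X\to[0,1]$, and a query at $x$ returns an independent $\mathrm{Bernoulli}(\mu(x))$ label. Let
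$$
\mathrm{err}(h)=\sum_xD(x)\,|\mu(x)-h(x)|,\qquad d(g,h)=D(\{x:g(x)\neq h(x)\}).
$$
Then $|\mathrm{err}(g)-\mathrm{err}(h)|\leq d(g,h)\leq\mathrm{err}(g)+\mathrm{err}(h)$.

We call $\mu$ *admissible* if some $h^\star\in H$ has $\mathrm{err}(h^\star)\leq\eta$. A learner *succeeds* if it returns $\hat h\in H$ with $\mathrm{err}(\hat h)\leq\eta+\varepsilon$. Let $m^\star(\eta,\varepsilon)$ be the least $m$ such that some randomized learner never makes more than $m$ queries and succeeds with probability at least $9/10$ for every admissible $\mu$. This learner has unlimited computation.

**Definition 1.** A learner is *$\alpha(n)$-competitive* if there are constants $c_1,c_2,c_3>0$ such that the following holds for every instance with $\varepsilon\geq c_1\eta$ and every admissible $\mu$. With probability at least $9/10$, the learner succeeds and makes at most $\alpha(n)\,m^\star(c_2\eta,c_3\varepsilon)$ queries. It is *$\alpha(n)$-competitive for exact identification* if this holds on all instances with $\eta=\varepsilon=0$.

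In *Uniform Decision Tree*, the input is the table of $H$. The goal is a decision tree that identifies every $h\in H$ from noiseless queries and has minimum average depth over $H$.

### 2.1 Guarantees in Prior Work

**Agnostic learning.** For $\varepsilon\geq c_1\eta$ and constant failure probability, the algorithm of Price and Zhou (2023) uses $O((m+1)\log n)$ labels. Here $m$ is the optimal label count at parameters $(c_2\eta,c_3\varepsilon)$ and failure probability $1/100$, so $m\geq m^\star(c_2\eta,c_3\varepsilon)$. In their bound, $n$ can be replaced by the size of an $\eta$-cover.

**Greedy trees.** Li et al. (2020) show that greedy has ratio $O(\log n/\log\mathrm{OPT})$ for Uniform Decision Tree, where $\mathrm{OPT}$ is the optimal average depth. With binary queries, $\mathrm{OPT}\geq\log n$.

### 2.2 The Hardness Assumption

**Assumption 2.** There is no constant $c$ such that, for every fixed $k$, a bounded-error randomized algorithm decides in time $O(|V|^c)$ whether a graph $G=(V,E)$ has a $k$-clique.

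This is the form of $\mathrm{W[1]}\neq\mathrm{FPT}$ that allows randomization and a separate algorithm for each $k$. It follows from randomized ETH, which says that bounded-error algorithms for 3SAT need time exponential in the number of variables. Appendix B recalls the standard argument.

## 3 A General Construction

We build hard classes from random components called boxes. A *test* is a binary query. A *strategy* is a finite deterministic decision tree over tests, and $T$ denotes the number of tests that it asks.

A *predictor* assigns probabilities to the two answers of the next test, given the earlier tests and answers. Its *loss* on a run is the sum of $\log(1/p)$ over the probabilities $p$ that it gave to the actual answers.

**Definition 3.** An *$\ell$-bit box* consists of a finite set of tests and, for each *content* $u\in\{0,1\}^\ell$, a distribution over assignments of answers to all tests.

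- The box has *read cost* $r$ if one strategy of depth at most $r$ recovers every content with probability one.
- The box has *rate* $\rho$ if one predictor satisfies $\mathbb E[\mathrm{loss}]\leq\rho\,\mathbb E[T]$ for every content and every strategy.

The rate bounds the number of bits that a test reveals on average. It must hold for every fixed content, which lets us store correlated data in different boxes.

### 3.1 Locks

Let $Q\geq2$ be a power of two. A *lock* with content $u$ has a uniformly random *key* $s\in[Q]$. Its tests are the pairs $(\sigma,j)\in[Q]\times\{0,\dots,\ell\}$, with answers
$$
\mathbf 1\{\sigma=s\}\cdot u_j,\qquad\text{where }u_0:=1.
$$
A strategy *touches the key* if it asks a test of the form $(s,j)$. We denote this box by $\mathsf{Lock}(\ell,Q)$.

**Lemma 4.** $\mathsf{Lock}(\ell,Q)$ has read cost $Q+\ell$ and rate $2(1+\ell+\log Q)/Q$.

### 3.2 Hints from a Graph

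Fix a graph $G=(V,E)$ with ordered vertices and an integer $3\leq k\leq|V|$. For $\ell\geq2$, set
$$
Q=\langle\ell^2\rangle^3,\qquad \ell'=3\log Q=\Theta(\log\ell).
$$
Draw a key $s\in[Q]$, a coloring $\chi:V\to[Q]$, and a tag function $\tau:[Q]^2\to[Q]$, independently and uniformly. The *hint table* has two kinds of entries, each encoded in $\ell'$ bits.

- Each edge $\{v,v'\}$ with $v<v'$ has the entry $\big(\chi(v),\chi(v'),\tau(\chi(v),\chi(v'))\big)$.
- A *claim* is a tuple $\big((c_i)_{i\leq k},(t_{ij})_{i<j\leq k}\big)$ of elements of $[Q]$. It is *valid* if $t_{ij}=\tau(c_i,c_j)$ for all $i<j$. Each claim has an entry, which is $s$ if the claim is valid and the zero string otherwise.

Given an $\ell'$-bit box $\mathcal B$, we define the $\ell$-bit box $\mathsf{Hint}(\ell,\mathcal B)$ as follows. Its content is stored in a lock with key $s$. Each table entry is stored in its own copy of $\mathcal B$, and the copies are drawn independently given $(s,\chi,\tau)$. The tests are those of the lock and of all copies. By the key of this box we always mean $s$.

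**Lemma 5.** The box $\mathsf{Hint}(\ell,\mathcal B)$ has the following properties.

(a) If $G$ has a $k$-clique and $\mathcal B$ has read cost $r$, then a strategy of depth at most $k^2r$ always finds the key, and the box has read cost $k^2r+\ell$.

(b) If $G$ has no $k$-clique, then for every content, every strategy touches the key within its first $B$ tests with probability at most $4B^2/Q$.

(c) If $G$ has no $k$-clique and $\mathcal B$ has rate $\rho$, then the box has rate $\rho+36/\ell$.

The construction thus makes the content exponentially longer while adding little to the rate. With a clique, one reads the long content by opening at most $k^2$ short boxes.

### 3.3 From Boxes to Hypothesis Classes

A box has far too many outcomes to list in a table, so we sample a few of them. Let $n=2^L$ with $L$ an integer, and consider a box $\mathsf{Hint}(L,\mathcal B)$. For each $u\in\{0,1\}^L$, independently draw one assignment $h_u$ with content $u$. The *sampled class* is $H=\{h_u\}$, and its domain $X$ is the set of tests.

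These $n$ functions are distinct. Two of them with different keys differ at a test $(\sigma,0)$, and two with the same key $s$ differ at a test $(s,j)$.

We call $H$ *$B$-hard* if no decision tree of depth less than $B$ outputs the correct key for more than $3n/10$ of its members. The tree may depend on $H$.

**Lemma 6.** Suppose that $G$ has no $k$-clique, and that $\mathsf{Hint}(L,\mathcal B)$ has at most $n$ tests and rate $\rho\geq1/L$. If $L$ exceeds an absolute constant, then with probability at least $0.99$ the sampled class is $B$-hard for $B=\lfloor L/(40\rho)\rfloor$.

In both applications below we require
$$
n\geq|V|^8\qquad\text{and}\qquad L\geq Ck^2\log L \tag{1}
$$
for a large absolute constant $C$. We write $L'=\Theta(\log L)$ for the entry length when $\ell=L$, and $L''=\Theta(\log\log L)$ for the entry length when $\ell=L'$.

## 4 Exact Identification and Uniform Decision Tree

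For exact identification, we sample the class from
$$
\mathcal B_{\mathrm I}=\mathsf{Hint}\big(L,\ \mathsf{Lock}(L',\langle L\rangle)\big).
$$
If $G$ has a $k$-clique, then $O(k^2L)$ queries identify the target. Otherwise the rate is $O(\log L/L)$, and most targets need $\Omega(L^2/\log L)$ queries.

**Theorem 7.** Under Assumption 2, no randomized polynomial-time algorithm approximates Uniform Decision Tree within a factor $o(\log n/\log\log n)$. Likewise, no polynomial-time learner is $o(\log n/\log\log n)$-competitive for exact identification. Both statements hold even when $|X|\leq n$.

Together with the bound of Li et al. (2020), this shows that greedy has the optimal order of approximation among all polynomial-time algorithms. Letting $k$ grow gives an explicit time bound.

**Corollary 8.** Under randomized ETH, no constant-factor approximation for Uniform Decision Tree with $|X|\leq n$ runs in time $n^{o(\sqrt{\log n/\log\log n})}$.

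## 5 Learning to a Given Accuracy

Exact identification always takes about $L$ queries or more, and this limits the gap in Section 4. An approximate learner may need far fewer. We choose $D$ so that it only has to find the key, which has $O(\log L)$ bits. To exploit this, we use the graph twice:
$$
\mathcal B_{\mathrm{II}}=\mathsf{Hint}\Big(L,\ \mathsf{Hint}\big(L',\ \mathsf{Lock}(L'',\langle L'\rangle)\big)\Big).
$$
With a $k$-clique, the key is found in $O(k^4\log L)$ queries. Without one, it takes $\Omega(L\log L/\log\log L)$ queries.

**Theorem 9.** Under Assumption 2, no polynomial-time learner is $o(\log n/\log\log\log n)$-competitive, even on instances with $\eta=0$ and $|X|\leq n$.

The next section shows that further nesting cannot increase this gap.

## 6 A Matching Algorithm for Agnostic Active Learning

Assume $\varepsilon\geq3000\eta$, and set
$$
m=m^\star(60\eta,\varepsilon/16),\qquad \Delta=120\eta+\varepsilon/16.
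$$
The learner does not know $m$. It greedily computes a maximal set $\mathcal N\subseteq H$ with pairwise distances greater than $2\Delta$. Let $N=|\mathcal N|$.

When $N$ is small, the learner runs a pairwise tournament on $\mathcal N$ (Lemma 14). When $N$ is large, $m$ must be at least about $\log N$. The learner can then afford to handle separately the points where both labels have noticeable weight under its current belief. At any other point, a minority label is very informative.

Algorithm 1 follows this plan. Its correction step is weighted majority (Littlestone and Warmuth, 1994), and its search step uses a promotion rule like that of Winnow (Littlestone, 1988).

> **Algorithm 1: Correct and search**
>
> Set $K=\lfloor(\log N)^{1/6}\rfloor$, $P=\lceil600L/\ln K\rceil$, $R=\lceil600KL\rceil$, and $w(h)=1$ for all $h\in H$.
>
> Repeat the following round until $P$ searches or $R$ rounds are complete.
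>
> 1. Let $\bar w$ be $w$ normalized to sum to one, and let $f$ be its majority vote. Put $S_h=\{x:h(x)\neq f(x)\}$ and $A=\{x:\bar w(\{h:h(x)\neq f(x)\})\geq1/K\}$.
> 2. If $A\neq\emptyset$, draw $K^4$ independent pairs $(x,h)\sim D(\cdot\mid A)\times\bar w$ and query each $x$. Let $\hat e$ be the fraction of pairs whose label differs from $h(x)$.
> 3. *Correction.* If $A\neq\emptyset$ and $\hat e>13\eta/D(A)$, query a fresh $x\sim D(\cdot\mid A)$. Halve the weight of every hypothesis that disagrees with the label.
> 4. *Search.* Otherwise, find $(g,q,\beta)$ maximizing $\beta$ subject to (2), and record $g$ as the candidate. Draw and query up to $\lceil1/\beta\rceil$ independent points from $q$, where a draw is empty with probability $1-q(X)$. At the first label $y\neq f(x)$, multiply the weight of every $h$ with $h(x)=y$ by $K$ and end the round.
>
> Draw $J$ uniformly from $[P]$. Return the candidate of the $J$-th search, or any hypothesis if that search did not occur.

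The constraints on $g\in H$, $q:X\to[0,1]$ and $\beta\in[0,1]$ are
$$
\begin{gathered}
q(X)\leq1,\qquad q(A)=0,\qquad 4\eta\,q(x)\leq\beta D(x)\ \text{ for all }x,\\
q(S_h)\geq\beta\ \text{ for all }h\in H\text{ with }D(S_h\cap A)\leq56\eta\text{ and }d(h,g)>2\Delta.
\end{gathered}\tag{2}
$$
For each $g$, this is a linear program. Capping $q/D$, and comparing with the optimal learner by feeding it majority labels, both follow Price and Zhou (2023).

**Lemma 10.** If $m\geq1$, then for every $f:X\to\{0,1\}$ and $A\subseteq X$, the system (2) is feasible with $\beta=2/(5m)$.

**Theorem 11.** For $\varepsilon\geq3000\eta$, there is a polynomial-time learner that succeeds with probability at least $9/10$ and makes
$$
O\!\left(m^\star(60\eta,\varepsilon/16)\cdot\min\Big\{N,\ \frac{\log n}{\log\log(N+3)}\Big\}\right)
$$
queries. In particular, it is $O(\log n/\log\log\log n)$-competitive, and it is $O(\log n/\log\log n)$-competitive for exact identification.

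The two terms in the minimum cross when $N$ is roughly $\log n$, which explains the triple logarithm. Theorems 7 and 9 show that both ratios have the optimal order under Assumption 2.

**Remark 12.** The proof uses the optimal learner only through one fact: a successful output is within $\Delta$ of every hypothesis with error at most $60\eta$. One may therefore first replace $H$ by an $\eta$-cover $H'\subseteq H$, and $\eta$ by $2\eta$. This changes the constants and replaces $n$ by $|H'|$.

## 7 Discussion and Future Work

At constant confidence, efficient active learners can beat the Set Cover threshold, but only by a factor $\log\log\log n$ in general and $\log\log n$ for exact identification. The remaining difficulty is to find a small group of queries that are useful only in combination.

Our algorithm needs $\varepsilon\geq3000\eta$ and constant slack in the benchmark, in line with the model of Price and Zhou. We do not determine the optimal ratio for $\varepsilon\ll\eta$. It also remains open whether our reduction can be derandomized. Finally, the time needed for a constant-factor approximation of Uniform Decision Tree lies between the bound of Corollary 8 and the subexponential bound of Li et al. (2020).

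## Appendix A. Omitted Proofs in Section 3

**Proof of Lemma 4.** To read the box, ask all tests $(\sigma,0)$, and then ask $(s,1),\dots,(s,\ell)$.

For the rate, use the following predictor. Up to and including the first positive answer, it gives probability $1/Q$ to the answer $1$. That answer reveals $s$. Afterwards it predicts $0$ with certainty when $\sigma\neq s$, repeats the known answer of any repeated test, and gives probability $1/2$ to each answer of a new test $(s,j)$. There are at most $\ell$ such new tests. Since $\log\frac1{1-1/Q}\leq2/Q$, every run satisfies
$$
\mathrm{loss}\leq\frac{2T}Q+(\ell+\log Q)\,\mathbf 1\{\text{the key is touched}\}.\tag{3}
$$

Fix a strategy. Let $\sigma_1,\dots,\sigma_i$ be the distinct keys named along its all-zero path, in order of first appearance. The run follows this path until it touches the key, so it touches the key with probability $i/Q$. If $s=\sigma_a$, then $T\geq a$. If $s$ is not in the list, then $T\geq i$. Hence $\mathbb E[T]\geq i/2$, and the touching probability is at most $2\mathbb E[T]/Q$. Taking expectations in (3) gives the rate. ∎

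**Lemma 13.** Suppose $G$ has no $k$-clique. Consider an adaptive randomized procedure that performs at most $B$ operations. Each operation either reads an entry of the hint table, or guesses $s$ and learns whether the guess is right. The probability that some guess is right is at most $4B^2/Q$.

**Proof.** Fix the coins of the procedure. Define an *ideal run* in which edge entries are answered correctly, every claim entry is answered with zero, and every guess is declared wrong. The real and ideal runs coincide unless the ideal run reads a valid claim or makes a right guess. We bound the probability of these events.

The ideal run is independent of $s$, so it makes a right guess with probability at most $B/Q$.

The ideal run reveals $\chi$ only at the endpoints of the edges that it reads, and $\tau$ only at the color pairs of those edges. At most $2B$ vertices are revealed, and each new color is uniform given the past. Two revealed vertices therefore share a color with probability at most $2B^2/Q$.

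Now condition on a complete ideal transcript with no shared color. The unrevealed values of $\tau$ are still independent and uniform. Consider a claim read in this transcript, and suppose that all its pairs $(c_i,c_j)$ were revealed. Then each $c_i$ is the color of a unique revealed vertex $v_i$, and every $\{v_i,v_j\}$ is an edge. This gives a $k$-clique, a contradiction. So the claim involves an unrevealed value of $\tau$, and it is valid with conditional probability at most $1/Q$.

The total probability is at most $(2B^2+2B)/Q\leq4B^2/Q$. ∎

**Proof of Lemma 5.** (a) Let $v_1<\dots<v_k$ be a clique. Reading its $\binom k2$ edge entries gives $c_i=\chi(v_i)$ and $t_{ij}=\tau(c_i,c_j)$. These form a valid claim, even if some colors coincide. Reading the entry of this claim gives $s$. This takes at most $(\binom k2+1)r\leq k^2r$ tests, and $\ell$ more tests give the content.

(b) We simulate the strategy by a procedure as in Lemma 13, until it touches the key. When it first tests a copy of $\mathcal B$, the procedure reads the corresponding entry and samples that copy itself. When it asks a lock test $(\sigma,j)$, the procedure guesses $\sigma$, and answers $0$ if the guess is wrong. Each test uses at most one operation, so Lemma 13 applies.

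(c) Use a separate predictor for each copy of $\mathcal B$, and the predictor from Lemma 4 for the lock. Each predictor sees only its own tests and answers.

Fix one copy. Condition on $(s,\chi,\tau)$ and on all other copies. The content of this copy is now fixed, and the strategy induces a deterministic strategy on it. Its expected loss is therefore at most $\rho$ times the expected number of tests asked in it. Summing over copies gives at most $\rho\,\mathbb E[T]$.

For the lock, we may assume that the strategy is nonempty, so $T\geq1$. Put $z=\langle\ell^2\rangle=Q^{1/3}$. By Markov's inequality and part (b),
$$
\Pr[\text{the key is touched}]\leq\Pr[T>z]+\frac{4z^2}Q\leq\frac{\mathbb E[T]+4}z\leq\frac{5\,\mathbb E[T]}z.
$$
By (3), the expected loss on the lock is at most
$$
\Big(\frac2Q+\frac{5(\ell+3\log z)}z\Big)\mathbb E[T]\leq\frac{36}\ell\,\mathbb E[T],
$$
where we used $z\geq\ell^2$ and $\log z\leq2\ell$. ∎

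**Proof of Lemma 6.** Let $\mathbb P$ be the law of an assignment drawn from the box with a uniformly random content. A *path* is a sequence of at most $B$ pairs, each consisting of a test and an answer. For a path $p$, let $\mathbb P(p)$ be the probability that the assignment agrees with $p$. Let $\hat{\mathbb P}(p)$ be the fraction of $H$ that agrees with $p$.

The quantity $\hat{\mathbb P}(p)$ is an average of $n$ independent indicators and has mean $\mathbb P(p)$. By Hoeffding's inequality,
$$
\hat{\mathbb P}(p)\geq\mathbb P(p)-\tfrac1{10}n^{-1/4}\tag{4}
$$
fails with probability at most $e^{-\sqrt n/50}$. There are at most $(2n+1)^B$ paths, and $B\leq L^2$. For large $L$, (4) therefore holds for all paths with probability at least $0.99$. Assume this event.

Take any tree of depth less than $B$ that outputs a key. At each leaf with output $\sigma$, append the test $(\sigma,0)$ of the outer lock. Call a leaf of the extended tree *losing* if its last answer is $0$. By Lemma 5(b) and $Q\geq L^6$, the other leaves have total $\mathbb P$-probability at most $4L^4/L^6\leq1/10$.

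The predictor defines a probability distribution $\pi$ on the leaves, and its loss is $\log(1/\pi(\text{leaf}))$. Call a leaf *common* if $\pi(\text{leaf})\geq n^{-1/4}$. There are at most $n^{1/4}$ common leaves. The expected loss under $\mathbb P$ is at most $\rho B\leq L/40$. By Markov's inequality, the leaves that are not common have total $\mathbb P$-probability at most $1/10$.

The common losing leaves thus have $\mathbb P$-probability at least $8/10$. Summing (4) over them shows that they contain at least $7/10$ of $H$. The original tree outputs a wrong key for all these hypotheses. ∎

## Appendix B. Omitted Proofs in Sections 4 and 5

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in this appendix are absolute.

We first bound the size of the instances. The box $\mathsf{Hint}(\ell,\mathcal B)$ has $Q(\ell+1)$ lock tests and at most $|V|^2+Q^{k^2}$ copies of $\mathcal B$, where $Q\leq8\ell^6$. Both $\mathcal B_{\mathrm I}$ and $\mathcal B_{\mathrm{II}}$ therefore have at most $|V|^4L^{O(k^2)}$ tests, which is at most $n$ under (1). Their sampled classes can be generated in time $n^{O(1)}$, with an exponent independent of $k$.

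**Proof of Theorem 7.** By Lemma 4, the inner lock of $\mathcal B_{\mathrm I}$ has read cost $O(L)$ and rate $O(\log L/L)$. Lemmas 5 and 6 give two cases.

- If $G$ has a $k$-clique, a tree of depth $Y=O(k^2L)$ reads the content, and hence identifies every hypothesis.
- Otherwise, with probability at least $0.99$, the class is $B$-hard for a value $B=\Omega(L^2/\log L)$ that depends only on $L$.

In a $B$-hard class, every identifying tree has average depth at least $0.7B$. Indeed, if we truncate it at depth $B-1$, it determines the key of every hypothesis whose leaf has depth less than $B$. The gap between the two cases is
$$
\frac{0.7B}Y=\Omega\Big(\frac L{k^2\log L}\Big).\tag{5}
$$

Let $\alpha(n)=o(\log n/\log\log n)$ and fix $k$. There is $n_0(k)$ such that $\alpha(n)Y<0.7B$ and $L\geq Ck^2\log L$ for all powers of two $n\geq n_0(k)$. Given $G$, take $n=\langle\max\{|V|^8,n_0(k)\}\rangle$ and sample the class.

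Given an $\alpha$-approximation for Uniform Decision Tree, accept if it returns an identifying tree of average depth less than $0.7B$. This decides $k$-Clique with bounded error.

Given an $\alpha$-competitive learner for exact identification, take $D$ uniform and run the learner on a uniformly random target in $H$. Accept if it returns a hypothesis with the target's key after fewer than $B$ queries. With a clique, $m^\star(0,0)\leq Y$, so we accept with probability at least $0.9$. Without one, fixing the learner's coins shows that we accept with probability at most $0.3+0.01$.

In both cases, the running time for each fixed $k$ is $O(|V|^c)$, with $c$ independent of $k$. This contradicts Assumption 2. ∎

**Proof of Corollary 8.** Under randomized ETH, deciding 3-colorability of $v$-vertex graphs requires time $2^{\Omega(v)}$ (Impagliazzo et al., 2001). Split the vertices of such a graph into $k$ groups of size at most $\lceil v/k\rceil$. Let $G$ have one vertex for each proper coloring of each group, and join compatible colorings of different groups. Add isolated vertices so that $|V|=k\,3^{\lceil v/k\rceil}$. Then $G$ has a $k$-clique exactly when the original graph is 3-colorable. Taking $k$ to be a large constant shows that randomized ETH implies Assumption 2.

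Now fix an approximation factor $\alpha$. Take $k=\lfloor a(v/\log v)^{1/3}\rfloor$ for a constant $a>0$, and $n=\langle|V|^8\rangle$. For large $v$, we have $L=\Theta(v/k)$ and $k^2\log L/L=O(a^3)$. If $a$ is small enough, then (1) holds and the gap (5) exceeds $\alpha$. For this fixed $a$, the value $k$ is within a constant factor of $\sqrt{L/\log L}$. An $\alpha$-approximation in time $n^{o(\sqrt{L/\log L})}$ would therefore decide 3-colorability in time $2^{o(kL)}=2^{o(v)}$. ∎

**Proof of Theorem 9.** By Lemma 4, the innermost lock of $\mathcal B_{\mathrm{II}}$ has read cost $O(\log L)$ and rate $O(\log\log L/\log L)$.

If $G$ has a $k$-clique, Lemma 5(a) gives the middle box read cost $O(k^2\log L)$. A second application finds the outer key with $Y=O(k^4\log L)$ queries.

If $G$ has no $k$-clique, two applications of Lemma 5(c) add $36/L'+36/L$ to the rate, which stays $O(\log\log L/\log L)$. By Lemma 6, with probability at least $0.99$ the class is $B$-hard for $B=\Omega(L\log L/\log\log L)$. Thus
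$$
\frac BY=\Omega\Big(\frac{\log n}{k^4\log\log\log n}\Big).
$$

Let $Q\leq8L^6$ be the number of outer keys. Let $D$ spread mass $1-1/n$ uniformly over the $Q$ outer tests $(\sigma,0)$, and mass $1/n$ uniformly over $X$. Hypotheses with the same key are at distance at most $1/n$. Hypotheses with different keys are at distance at least $2(1-1/n)/Q>1/Q$.

Set $\eta=0$ and $\varepsilon=1/Q$. The admissible labelings are then exactly the members of $H$, and a successful output has the target's key. For any constant $c_3>0$ and large $n$, we have $c_3\varepsilon\geq1/n$. So if $G$ has a $k$-clique, then $m^\star(0,c_3\varepsilon)\leq Y$: find the key and return any hypothesis with that key.

Suppose a learner has ratio $\alpha(n)=o(\log n/\log\log\log n)$. For each fixed $k$, we have $\alpha(n)Y<B$ for all large $n$. The acceptance test for learners in the proof of Theorem 7 then decides $k$-Clique in time $O(|V|^c)$, with $c$ independent of $k$. This contradicts Assumption 2. ∎

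## Appendix C. Omitted Proofs in Section 6

Let $\mathsf{Opt}$ be a learner attaining $m=m^\star(60\eta,\varepsilon/16)$. If $h\in H$ has $\mathrm{err}(h)\leq60\eta$, then by the triangle inequality,
$$
\Pr[\text{the output of }\mathsf{Opt}\text{ is within }\Delta\text{ of }h]\geq9/10.\tag{6}
$$

**Proof of Lemma 10.** Run $\mathsf{Opt}$ with every query $x$ answered by $f(x)$. Let $q_0(x)$ be the probability that it queries $x$, divided by $m$. Then $q_0(X)\leq1$.

Call $h$ *central* if this run ends within $\Delta$ of $h$ with probability greater than $1/2$. Any two central hypotheses are within $2\Delta$ of each other. Let $g$ be a central hypothesis, or any hypothesis if there is none.

Let $\beta=2/(5m)$. Set $q=0$ on $A$, and $q(x)=\min\{q_0(x),\beta D(x)/(4\eta)\}$ elsewhere. The second term is $+\infty$ when $\eta=0$. This choice satisfies the first line of (2).

Take $h$ with $D(S_h\cap A)\leq56\eta$ and $d(h,g)>2\Delta$. Then $h$ is not central. Let $Z=\{x\in S_h\setminus A:q(x)<q_0(x)\}$. If $D(Z)>4\eta$, then $Z\neq\emptyset$, so $\eta>0$ and $q(S_h)\geq\beta D(Z)/(4\eta)>\beta$.

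Otherwise, let $\mu$ equal $f$ on $A\cup Z$ and equal $h$ elsewhere. Under $\mu$, we have $\mathrm{err}(h)\leq60\eta$. With the same coins, the runs on $\mu$ and on $f$ coincide unless the run on $f$ queries a point of $S_h\setminus(A\cup Z)$. By (6),
$$
\tfrac9{10}\leq\tfrac12+m\,q_0\big(S_h\setminus(A\cup Z)\big).
$$
Since $q=q_0$ on this set, $q(S_h)\geq\beta$. ∎

**Proof of Theorem 11.**

*Step 1: the packing bounds $m$.* Run $\mathsf{Opt}$ on noiseless labels from a uniformly random member of $\mathcal N$. For fixed coins it has at most $2^m$ outputs, and each is within $\Delta$ of at most one member. By (6), $2^m\geq0.9N$. So if $N\geq2$, then $m\geq1$ and $\log N\leq2m$.

*Step 2: the tournament.* By maximality, some member of $\mathcal N$ has error at most $\eta+2\Delta$. With probability at least $9/10$, Lemma 14 returns a hypothesis with error at most
$$
4(\eta+2\Delta)=964\eta+\varepsilon/2\leq\eta+\varepsilon.
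$$
It uses $O(N\log N)=O(Nm)$ queries, and none if $N=1$. We use it when $N$ is below a large absolute constant, or when $N$ is the smaller term in the minimum.

In the remaining case we run Algorithm 1. Then $K$ is large and $L\geq K^6$, so we may assume
$$
P\leq L/2,\qquad R/K^2\leq P/100.\tag{7}
$$

*Step 3: the estimate.* Fix $h^\star$ with $\mathrm{err}(h^\star)\leq\eta$, and condition on the history before a round. Suppose $A\neq\emptyset$. For $x\sim D(\cdot\mid A)$ with label $y$, and an independent $h\sim\bar w$, put
$$
\nu=\frac\eta{D(A)},\qquad\gamma=\Pr[h(x)\neq h^\star(x)],\qquad e=\Pr[h(x)\neq y].
$$
We have $\Pr[y\neq h^\star(x)]\leq\nu$, so $|e-\gamma|\leq\nu$. On $A$, both labels have weight at least $1/K$. On $S_{h^\star}$, at least half of the weight disagrees with $h^\star$. Hence
$$
\gamma\geq\frac1K,\qquad\gamma\geq\frac{D(S_{h^\star}\cap A)}{2D(A)}.
$$

Call the round *accurate* if $A=\emptyset$ or $|\hat e-e|\leq1/(2K)$. By Chebyshev's inequality, a round is inaccurate with probability at most $K^{-2}$. In an accurate round with $A\neq\emptyset$, we have $|\hat e-\gamma|\leq\nu+\gamma/2$. This has two consequences.

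- An accurate correction has $\hat e>13\nu$, so $\gamma>8\nu$.
- An accurate search has $A=\emptyset$ or $\gamma\leq28\nu$. In both cases, $D(S_{h^\star}\cap A)\leq56\eta$.

*Step 4: the potential.* Let $\Psi=\ln(1/\bar w(h^\star))$. It is nonnegative and starts at $\ln n\leq L$. A correction does not increase the total weight, and at worst halves $w(h^\star)$. A search does not decrease $w(h^\star)$. It at most doubles the total weight, because the promoted hypotheses have normalized weight less than $1/K$. Every round therefore increases $\Psi$ by at most $\ln2<1$.

We now also condition on the estimate. In an accurate correction, $\ln(1-t)\leq-t$ shows that the expected change of $\Psi$ is at most
$$
-\frac e2+\nu\ln2\leq-\frac\gamma2+1.2\,\nu\leq-\frac1{3K}.
$$

Call an accurate search *bad* if its candidate satisfies $d(g,h^\star)>2\Delta$. In a bad search, (2) gives $q(S_{h^\star})\geq\beta$. The cap in (2) implies that a draw returns a label different from $h^\star(x)$ with probability at most $\beta/4$. When $\eta=0$, this probability is zero because $D$ has full support.

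Each draw thus has $y=h^\star(x)\neq f(x)$ with probability at least $3\beta/4$, and has $y\neq h^\star(x)=f(x)$ with probability at most $\beta/4$. So the search promotes $h^\star$ with probability at least
$$
\tfrac34\big(1-\exp(-3/4)\big)>\tfrac13.
$$
The expected change of $\Psi$ in a bad search is therefore at most $1-\frac13\ln K$.

*Step 5: correctness.* Let $n_c$, $n_b$ and $n_i$ be the expected numbers of accurate corrections, bad searches and inaccurate rounds. By (7), $n_i\leq R/K^2\leq P/100$. Summing the expected changes over the at most $R$ rounds, and using $\Psi\geq0$, gives
$$
\frac{n_c}{3K}+\frac{n_b\ln K}3\leq L+P+n_i\leq2L.
$$
Thus $n_c\leq6KL$ and $n_b\leq6L/\ln K\leq P/100$.

The expected number of rounds is at most $n_c+P+n_i\leq7KL$. By Markov's inequality, fewer than $P$ searches occur with probability at most $7/600$. The $J$-th search is bad or inaccurate with probability at most $(n_b+n_i)/P\leq1/50$. With probability greater than $9/10$, the output is therefore within $2\Delta$ of $h^\star$, and its error is at most $\eta+2\Delta\leq\eta+\varepsilon$.

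*Step 6: queries and time.* By Lemma 10, every search makes at most $\lceil5m/2\rceil$ draws. The total number of queries is at most
$$
R(K^4+1)+P\lceil5m/2\rceil=O\Big(K^5L+\frac{mL}{\ln K}\Big)=O\Big(\frac{mL}{\log\log N}\Big),
$$
where the last step uses $K^6\leq\log N\leq2m$.

Since $\varepsilon/16\geq3\cdot60\eta$, Lemma 14 applied to all of $H$ gives $m=O(n\log n)$. Each round solves at most $n$ linear programs, and the weights have $O(R\log K)$ bits. The running time is polynomial.

Finally, if $N\leq\sqrt L$, the ratio is $O(\sqrt L)$. Otherwise $\log\log(N+3)=\Omega(\log\log\log n)$. In both cases the ratio is $O(\log n/\log\log\log n)$. For $\eta=\varepsilon=0$, we have $\Delta=0$ and $N=n$, so the ratio is $O(\log n/\log\log n)$. ∎

## Appendix D. Support Lemma

**Lemma 14** (Price and Zhou, 2023, Section 2). Suppose a known set of $N$ hypotheses contains one with error at most a known value $e_0$. Then $O(N\log N)$ queries and polynomial time suffice to find a member with error at most $4e_0$, with probability at least $9/10$.

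**Proof.** While two surviving hypotheses are at distance greater than $3e_0$, query $\lceil18\ln(10N)\rceil$ points drawn from $D$ conditioned on their disagreement. Remove one of the two that is wrong on at least half of these points. When no such pair remains, return any survivor.

Let $g^\star$ be a member with error at most $e_0$. Its conditional error in any comparison is at most $1/3$. By Hoeffding's inequality, a comparison removes it with probability at most $1/(10N)$. There are fewer than $N$ comparisons, so it survives with probability at least $9/10$. In that case the output is within $3e_0$ of $g^\star$ and has error at most $4e_0$. ∎
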